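# REROOTING REPAIRS A LOCAL MASK ABOVE A SHARP DENSITY OF RANDOM TRANSITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sampler that edits a parent sequence under a local feasibility mask can miss feasible designs, because every order of the required edits may pass through an illegal sequence. Campaigns compensate by rerooting between rounds. We ask how many rounds that takes, and whether the number must grow with the sequence length $L$. We answer for adjacency constraints in which each ordered pair of distinct tokens, out of $v$, is permitted independently with probability $p$. A round may edit every position once, and the results hold with high probability as $v\to\infty$. There is a sharp threshold at $vp^2=1$. If $vp^2\ge1+\varepsilon$, the number of rounds needed to carry every feasible parent to every feasible design, at every length, is $\Theta(\log v/\log(vp^2))$. If $vp^2\le1-\varepsilon$ and $vp\to\infty$, some designs need a number of rounds linear in $L$. At $p=v^{-\alpha}$ with $0<\alpha<1/2$, the count is exactly $\lceil(1-\alpha)/(1-2\alpha)\rceil$ whenever the ratio is not an integer. With fewer rounds, every parent reaches an exponentially small share of the feasible set.

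## 1 INTRODUCTION

A directed evolution campaign pays for each round with a plate of assays, so a design that is many rounds away is out of reach even when it can be built. This matters for samplers that enforce feasibility one edit at a time. EvoGFN (Anonymous, 2027) substitutes each position of a parent at most once and admits a substitution only if the resulting sequence is feasible. Its audit of the Ehrlich benchmark (Stanton et al., 2024) finds that the planted optimum usually has no legal construction order under this mask. The audit also finds that rerooting restores most of the attainable fitness at lengths 32 and 64. At length 256 it is inconclusive.

That leaves two possibilities. A few rounds might remove the obstruction at every length, making the local mask an adequate substitute for an exact one. Or each round might repair only a bounded stretch of sequence, so that the recovery disappears on long designs.

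Here we show that both occur, and for random transition matrices we find the density that separates them. The deciding quantity is $\lambda=vp^2$, essentially the expected number of tokens that fit between two given neighbours. Above $\lambda=1$ the number of rounds does not depend on length, and we determine it up to a constant factor (§3.1). At polynomially larger densities we determine it exactly, outside a discrete set of exponents (§3.2). Below $\lambda=1$ some parents can be dismantled only from their ends, and the number of rounds is at least linear in the length (§3.3). The threshold is unchanged under a mutation budget proportional to the length (§3.4). Appendix A compares these results with earlier work, and Appendices B–E give the proofs.

## 2 ROUNDS OVER THE CONSTRUCTION GRAPH

**Feasible designs.** Fix an alphabet $\mathcal V$ of $v$ tokens and a transition relation $E\subseteq\mathcal V^2$. We call its elements *arcs* and write $u\to w$ for $(u,w)\in E$. The feasible set is
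$$F_L=\{y\in\mathcal V^L:\ y_i\to y_{i+1}\text{ for all }i<L\}.$$

**Rerooting.** A *round* is a sequence of substitutions at distinct positions in which every intermediate lies in $F_L$. It is one trajectory of the locally masked sampler with budget $B=L$. The next round starts from its endpoint. Let $\rho(a,x)$ be the least number of rounds that carry $a$ to $x$, or $\infty$ if none do. Put
$$\rho_E(L)=\max_{a,x\in F_L}\rho(a,x),\qquad \rho^*_E=\sup_L\rho_E(L).$$
Thus $\rho_E^*\le r$ says that, at every length, $r$ rounds of the local mask have the same support as the exact completion mask.

**Random transitions.** Each ordered pair of distinct tokens belongs to $E$ independently with probability $p=p(v)$. The permitted repeats $u\to u$ are arbitrary and may be chosen after seeing the other arcs. We write $\lambda=vp^2$. "With high probability" (w.h.p.) refers to the draw of $E$ as $v\to\infty$. One draw serves all lengths at once.

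**Tools.** Besides Chernoff bounds, we use two published results.

*Janson's inequality* (Janson et al., 2000, Theorem 2.18). Let arcs be present independently with probability $q$, and let $(A_f)$ be a finite family of nonempty arc sets of equal size. The probability that no $A_f$ is fully present is at most $e^{-1/D}$, where, for independent uniform indices $f,g$,
$$D=\mathbb E\big[q^{-|A_f\cap A_g|}\,\mathbf 1\{A_f\cap A_g\ne\emptyset\}\big].\tag{1}$$

*Graphs on surfaces* (McDiarmid & Saller, 2021, Theorem 5). For an absolute constant $c_0$, at most $c_0^{\,n+h}h^h$ unlabelled $n$-vertex graphs embed in a surface of Euler genus at most $h$. Here $0^0=1$.

## 3 RESULTS

### 3.1 The threshold

**Theorem 1.** *Fix $\varepsilon>0$.*

*(a) Suppose $vp\to\infty$ and $\lambda\le1-\varepsilon$. Put $K=\lceil\log v/\log(1/\lambda)\rceil+1$. Then w.h.p.*
$$\rho_E(L)\ge\frac{L}{4K}\qquad\text{for every }L.$$

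*(b) Suppose $\lambda\ge1+\varepsilon$. There are $c,C>0$, depending only on $\varepsilon$, such that w.h.p.*
$$c\,\frac{\log v}{\log\lambda}\ \le\ \rho_E^*\ \le\ C\,\frac{\log v}{\log\lambda}.$$

A constant fraction of token pairs admit no third token between them at any fixed $\lambda$, so rigid parents exist on both sides of the threshold. What changes at $\lambda=1$ is how far a change can travel along such a parent within one round. Each new token must follow the previous new token and precede the next old one. A run of new tokens therefore grows like a branching process of mean $\lambda$. Part (a) turns its extinction into a lower bound (Appendix B). Part (b) needs more than its survival, since the runs must end at a prescribed design, for every parent and every length (Appendices D and E).

### 3.2 Exact counts at polynomial densities

**Theorem 2.** *Fix $0<\alpha<1/2$, and let $p=v^{-\alpha}$ and $\theta=(1-\alpha)/(1-2\alpha)$. Then w.h.p.*
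$$\lceil\theta\rceil\le\rho_E^*\le\lfloor\theta\rfloor+1.$$
*Moreover, there is $\gamma=\gamma(\alpha)>0$ such that w.h.p., for every integer $1\le r<\theta$, every $L$ and every feasible parent, the designs within $r$ rounds form a fraction at most $v^{2r-\gamma L}$ of $F_L$.*

| Exponent $\alpha$ | $(0,\frac13)$ | $(\frac13,\frac25)$ | $(\frac25,\frac37)$ | $(\frac{r-2}{2r-3},\frac{r-1}{2r-1})$ |
|---|---|---|---|---|
| Rounds $\rho^*_E$ | 2 | 3 | 4 | $r$ |

The ratio $\theta$ equals $\log(vp)/\log(vp^2)$. This is the entropy per position of a feasible design, divided by the entropy per position that one round can supply. In each range of the table, the last round takes the reachable set from an exponentially small share of $F_L$ to all of it.

### 3.3 The linear regime

When repeats are permitted, as in the reference implementation of Ehrlich functions, linear growth is the worst possible.

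**Proposition 1.** *If $E$ is strongly connected and permits every repeat, then $\rho_E(L)\le L+v$.*

*Proof.* Join the last token of $a$ to the first token of $x$ by a walk with at most $v$ inner tokens. This gives one walk $w$ that starts with $a$ and ends with $x$. A window of length $L$ on $w$ can be advanced one step in a round by editing from left to right, since each pair that mixes new and old tokens is a repeat. At most $L+v$ advances are needed. □

Under these two hypotheses, Theorem 1(a) therefore has the right order in $L$. Its obstruction also affects randomly drawn parents and targets, which need at least order $\log L$ rounds under the mixing assumption of Corollary 1 (Appendix B).

### 3.4 Mutation budgets

A budget of $B\le L$ substitutions per round only removes trajectories, so all lower bounds persist. An unbudgeted round splits into $\lceil L/B\rceil$ budgeted ones, so the upper bounds grow by at most that factor. When $B$ is a fixed fraction of $L$, the threshold between bounded and at least linear growth is still $\lambda=1$.

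## 4 DISCUSSION

For large random alphabets, whether rerooting can replace an exact mask is decided by the number of tokens that fit between two neighbours. If its mean exceeds one, a length-independent number of left-to-right passes suffices. If it is below one, no fixed number of rounds does, whatever the policy.

The results have three limits. They concern what can be constructed, whereas a campaign reroots on its best measurement and need not follow the route we find. They assume independent transitions, which excludes the banded matrices of the Ehrlich reference implementation. They are also asymptotic in $v$. At $v=20$ the value $v^{-1/2}\approx0.22$ lies inside the density range 0.15–0.5 used for EvoGFN, but the theorems certify nothing at that size. Lemma 1 is deterministic and can be checked on a given matrix.

We leave open the behaviour at $\lambda=1+o(1)$, the best slope in Theorem 1(a), and the position of the threshold for masks with lookahead.

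## A RELATED WORK

### A.1 Masks and reconfiguration

Anonymous (2027) characterises the one-round reachable set by a condition on adjacent positions, and measures the effect of rerooting empirically. With no limit on rounds, the problem is reconfiguration of walks in a digraph, which is PSPACE-complete for some fixed digraph (Wrochna, 2014a). The traps of Appendix B are related to the tight cycles that freeze homomorphisms in Wrochna (2014b). Here the ends of the sequence are free and repeats can enter through them, so we bound the speed at which the rigid stretch erodes.

### A.2 Distances between walks

The closest quantity to $\rho_E(L)$ is the gluing gap of a hom-shift, a distance between walks in a fixed undirected graph (Chandgotia & Marcus, 2016). Gangloff et al. (2022) prove that it is either linear or at most logarithmic in the length, according to whether a certain cover of the graph is infinite. The strips of Appendix C are an oriented version of their picture. Neither paper treats random graphs.

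### A.3 Fillings in random structures

The exponent $1/2$ also governs spanning grids in random graphs (Riordan, 2000) and simple connectivity of random 2-complexes (Babson et al., 2011; Luria & Peled, 2018). Our fixed-size rectangles follow the method of extension statements (Spencer, 1990). Counting minimal fillings through their Euler characteristic, as in Appendix E, is a standard device; see Dotterrer et al. (2015).

### A.4 Position of this work

We know of no earlier threshold for the number of rounds. The results above do not give one, because a round count requires fillings of bounded height for all boundary words of all lengths. Near $\lambda=1$, a rectangle with prescribed boundary can fail at a corner with constant probability, so a direct extension argument does not apply. Appendix D overcomes this.

## B TRAPS BELOW THE THRESHOLD

### B.1 Erosion of a trap

**Definition 1.** Let $C$ be a directed cycle on $\ell\ge3$ tokens, named by $\mathbb Z/\ell$. It is *isolated* if its only arcs between distinct tokens are $i\to i+1$, and every outside token has at most one arc to or from $C$. A *ladder of length $K$* is a walk $b_1\to\dots\to b_K$ of outside tokens such that, for some $i$, either $b_k\to i+k$ for all $k$, or $i+k\to b_k$ for all $k$. A *$K$-trap* is an isolated cycle with no ladder of length $K$.

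**Lemma 1.** *Let $C$ be a $K$-trap and $J$ an interval of positions. Suppose that on $J$ the parent $a$ runs round $C$ without repeats, and the design $x$ uses no token of $C$. Then $\rho(a,x)\ge|J|/(4K)$.*

*Proof.* For a design $y$ that uses only tokens of $C$ on an interval $I$, let $s$ be the number of equal adjacent pairs in $I$, and put $\Phi(y,I)=|I|-Ks$. We claim the following. If $\Phi(y,I)>2K$ and $y'$ is one round from $y$, then $y'$ uses only tokens of $C$ on a nonempty interval $I'\subseteq I$ with $\Phi(y',I')\ge\Phi(y,I)-4K$.

Call $i\in I$ *lost* if $y'_i\notin C$. An outside token cannot sit between two tokens of $C$. Hence every lost position in the interior of $I$ has a neighbour that was lost earlier. Following such neighbours never reverses direction, since the times decrease, and so it ends at an endpoint of $I$. The lost set is therefore $I_1\cup I_2$. Here $I_1$ is the maximal initial run of $I$ lost in left-to-right order, and $I_2$ is the maximal final run lost in right-to-left order.

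If $i,i+1\in I_1$, then $y'_i\to y_{i+1}$. So if $i,\dots,i+K\in I_1$ and $y_{i+1},\dots,y_{i+K}$ has no repeat, then $y'_i,\dots,y'_{i+K-1}$ is a ladder. Let $s_1$ count the repeats of $y$ in $I_1$. After its first position is removed, $I_1$ splits into at most $s_1+1$ stretches, each of fewer than $K$ positions. Thus $|I_1|\le K(s_1+1)$, and likewise $|I_2|\le K(s_2+1)$.

The two runs share no adjacent pair, so $s_1+s_2\le s$. Since $\Phi(y,I)>2K$, the interval $I'=I\setminus(I_1\cup I_2)$ is nonempty, and $\Phi(y,I')\ge\Phi(y,I)-2K$.

On $I'$ every intermediate uses only tokens of $C$, and each adjacent pair advances by 0 or 1 round the cycle. An edit in the interior of $I'$ preserves the sum of its two advances modulo $\ell$. As $\ell\ge3$, it preserves that sum exactly, and hence the number of repeats. The edits at the endpoints add at most two repeats. This proves the claim.

Initially $\Phi(a,J)=|J|$. If $4Kr<|J|$, the claim applies $r$ times, and a token of $C$ remains in $J$ after $r$ rounds. □

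### B.2 Proof of Theorem 1(a)

Fix $\ell\ge3$, and let $X$ count isolated $\ell$-cycles. Put
$$\pi=\Pr[\mathrm{Bin}(2\ell,p)\le1]\ge1-2\ell^2p^2.$$
Since $\lambda<1$, the quantity $\pi^v$ is bounded below, and
$$\mathbb EX=(1+o(1))\,(vp)^\ell\pi^{v}/\ell\to\infty.$$
Two given disjoint cycles are both present and isolated with probability at most $p^{2\ell}\pi^{2(v-2\ell)}$. Two distinct cycles that share $k\ge1$ tokens share at most $k-1$ arcs, so the expected number of such pairs is $O((vp)^{2\ell}/v)$. By Chebyshev's inequality, $X\ge\mathbb EX/2$ w.h.p.

Condition on a given cycle being isolated. Arcs between outside tokens keep their law. Independently, each outside token has any specified arc to or from the cycle with probability $p/(1-p+2\ell p)\le p$.

Each token of a ladder has a unique attachment to the cycle, and attachments advance by one at each step. A ladder of length $K$ therefore either has distinct tokens or contains a directed cycle whose length is a multiple of $\ell$. The expected number of ladders of the first kind is at most
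$$2\ell(vp)^Kp^{K-1}=2\ell\,vp\,\lambda^{K-1}\le2\ell p=o(1).$$
The expected number of cycles of the second kind is at most $\eta_\ell=2\sum_{m\ge1}(1-\varepsilon)^{m\ell}$.

Thus the expected number of isolated $\ell$-cycles that are not $K$-traps is at most $(\eta_\ell+o(1))\mathbb EX$. By Markov's inequality, a $K$-trap of length $\ell$ exists with probability at least $1-2\eta_\ell-o(1)$.

Since $vp\to\infty$, w.h.p. each of $\ell+1$ fixed, nearly equal parts of the alphabet contains a directed triangle. One of these misses the trap. Let $a$ run round the trap and $x$ round that triangle, and apply Lemma 1 with $J=[L]$. Finally, $\eta_\ell\to0$ as $\ell\to\infty$. □

**Corollary 1.** *Fix a strongly connected, aperiodic $E$ with a $K$-trap and a directed cycle disjoint from it. Let $a,x$ be independent length-$L$ trajectories of a Markov chain whose positive transitions are exactly $E$. There is $c>0$ such that $\rho(a,x)\ge c\log L$ with probability tending to one as $L\to\infty$.*

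*Proof.* Choose $m$ so that any two tokens are joined by a walk of $m$ arcs, and let $\eta$ be the least positive transition probability. Cut the positions after the first into windows of length $m+w$, where $w=\lfloor c'\log L\rfloor$. Whatever precedes a window, with probability at least $\eta^{2(m+w)}$ the last $w$ positions of $a$ follow the trap and those of $x$ follow the other cycle. For small $c'$ and large $L$ this exceeds $L^{-1/2}$. So some window succeeds with probability tending to one, and Lemma 1 applies. □

## C STRIPS

### C.1 From strips to rounds

Orient the edges of $\mathbb Z^2$ rightward and upward.

**Definition 2.** The relation $E$ *fills strips of height $n$* if, for any token sequences $(x_j)$ and $(a_j)$ and any finite interval $I$, there is a labelling $\Gamma:I\times\{0,\dots,n+1\}\to\mathcal V$ such that:

- $\Gamma(j,0)=x_j$ and $\Gamma(j,n+1)=a_j$;
- all vertical edges, and all horizontal edges in rows $1,\dots,n$, are mapped to arcs.

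Adding arcs preserves this property.

**Lemma 2.** *If $E$ fills strips of height $n$, then $\rho^*_E\le n+1$.*

*Proof.* Put $r=n+1$. Write the parent on the top row in columns $1,\dots,L$, and the target on the bottom row in columns $r+1,\dots,r+L$. Pad both rows arbitrarily and fill the strip. The words $y^s_i=\Gamma(i+s,r-s)$, for $0\le s\le r$, are feasible and lead from the parent to the target. Edit $y^s$ into $y^{s+1}$ from left to right. Each mixed pair $(y^{s+1}_i,y^s_{i+1})$ labels a vertical edge, so every intermediate is feasible. □

### C.2 Proof of Theorem 2

*Upper bound.* Let $h=\lfloor\theta\rfloor$. Since $h>\theta-1=\alpha/(1-2\alpha)$, we can fix $m$ with
$$\beta=1-\alpha\,(2+1/h+1/m)>0.$$
Take a rectangle of cells with $m$ columns and $h$ rows, and label its $2(m+h)$ outside neighbours arbitrarily. Give each cell its own class of $\Omega(v)$ tokens not used on the boundary. A filling $f$ picks one token from each class. It requires the set $A_f$ of arcs on edges incident to cells.

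Suppose two fillings agree on exactly the cell set $S$. They can share an arc only on an edge all of whose cell endpoints lie in $S$. A row or column with $k$ cells of $S$ has at most $k$ such edges, or $k+1$ if it lies entirely in $S$. So they share at most $(2+1/h+1/m)|S|$ arcs, and (1) gives $D=O(v^{-\beta})$. By Janson's inequality and a union bound over $v^{2(m+h)}$ labellings, w.h.p. every boundary labelling has a filling.

In particular, any two tokens are joined by a walk with $h$ inner tokens. Place such a walk from $x_j$ to $a_j$ in every $(m+1)$-th column, and fill the rectangles between them. Lemma 2 gives $\rho_E^*\le h+1$.

*Lower bound.* By Chernoff bounds, w.h.p. every out-degree is at least $vp/2$, and at most $3\lambda$ tokens fit between any two given tokens. The first fact gives $|F_L|\ge(vp/2)^L$.

Regard every position as edited in a round, possibly to its own token. Legality depends on the order of edits only through the $2^{L-1}$ possible relative orders of adjacent positions. Fix one total order for each. An interior edit then has at most $3\lambda$ choices, and an end edit at most $v$. So one round reaches at most $v^2(6\lambda)^L$ designs, and $r$ rounds reach a fraction at most
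$$v^{2r}\big(2(6\lambda)^r/(vp)\big)^L.$$
For $r<\theta$ the base is $O(v^{-(1-2\alpha)(\theta-r)})$. This gives the stated fraction, which is less than one for large $L$. □

## D FILLING STRIPS DOWN TO THE THRESHOLD

We prove the upper bound in Theorem 1(b). Since strip filling is monotone, we may assume $1+\varepsilon\le\lambda\le v^{1/3}$, so that $p\le v^{-1/3}$.

Fix $\delta=\delta(\varepsilon)>0$ with $(1-\delta)^2\ge(1+\varepsilon)^{-1/2}$, and set
$$q=(1-\delta)p,\qquad\kappa=\lambda^{1/8},\qquad n=\Big\lceil\frac{5\log v}{\log\kappa}\Big\rceil,\qquad N=2\lceil\log^3v\rceil.$$
Then $vq^2\ge\kappa^4$, $\kappa\ge\kappa_0:=(1+\varepsilon)^{1/8}$, and $120\le n=O(\log v)$. Define constants depending only on $\varepsilon$:
$$Z=\sum_{s\ge1}(s+1)(5s^2)^{8\sqrt s}\kappa_0^{-2s}<\infty,\qquad M=\lceil9Z\rceil.$$
Couple $E\supseteq E_1\cup E_2$, where $E_1$ and $E_2$ are independent loopless random relations of densities $\delta v^{-1/2}$ and $q$.

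We use $E_1$ to build candidates for every $(n+1)$-th column of the strip, each supplied with $M$ options for every adjacent corner. We use $E_2$ to fill the square blocks between them.

### D.1 Posts

**Definition 3.** A *post* for column $j$ is a walk $x_j\to c_1\to\dots\to c_n\to a_j$ in $E_1$, together with four *corner sets* of $M$ tokens each. The members $w$ of these sets satisfy, in $E_1$:

| Corner cell | Required arcs |
|---|---|
| $(j+1,1)$ | $c_1\to w$ and $x_{j+1}\to w$ |
| $(j-1,1)$ | $w\to c_1$ and $x_{j-1}\to w$ |
| $(j+1,n)$ | $c_n\to w$ and $w\to a_{j+1}$ |
| $(j-1,n)$ | $w\to c_n$ and $w\to a_{j-1}$ |

The *tokens of the post* are the $c_t$ and the members of the corner sets. All $n+4M$ of them must be distinct.

**Lemma 3.** *Split $\mathcal V$ into two fixed halves. W.h.p., for every choice of the six boundary letters, either half, and every set $W$ of at most $\log^5v$ tokens, there is a post whose tokens lie in that half and avoid $W$.*

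*Proof.* Fix the boundary letters, a half, and a forbidden set of size at most $2\log^5v$. Split the remaining tokens of the half into three nearly equal parts. Except with probability $e^{-\Omega(\sqrt v)}$, the letters $x_j,x_{j-1},x_{j+1}$ have $\Theta(\sqrt v)$ out-neighbours in the first, second and third part respectively.

Take an out-neighbour of $x_j$ in the first part. Its number of in-neighbours in the second of these neighbourhoods, and its number of out-neighbours in the third, are independent binomials of mean $\Theta(1)$. Both reach $M$ with probability bounded below, independently over the candidates. So $c_1$ and its two corner sets exist except with probability $e^{-\Omega(\sqrt v)}$. Reversing arcs gives the same for $c_n$.

Similarly, any two distinct tokens are joined by a path of three arcs through permitted tokens, except with probability $e^{-\Omega(\sqrt v)}$. Indeed, their neighbourhoods in two different parts span $\Theta(v)$ possible middle arcs.

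There are $v^{O(\log^5v)}$ choices of letters and forbidden sets, so w.h.p. all three statements hold for all of them. Choose $c_1$ and $c_n$ with their corner sets, forbidding tokens once used. The third statement lets us extend greedily from $c_1$ to $c_{n-3}$, and then join $c_{n-3}$ to $c_n$. □

Fix $E_1$ as in Lemma 3. For each $j\in(n+1)\mathbb Z$, choose a family $P_j$ of $N$ posts with pairwise disjoint token sets. Take the tokens from the half given by the parity of $j/(n+1)$, and avoid all $x_i,a_i$ with $|i-j|\le n$. Make the choice by a fixed rule that depends only on these letters and that parity.

The letters of a block and its two adjacent families then have at most $2v^{6n+4}\le2^N$ possible values. Call two posts in consecutive families *linked* if the block between them can be filled.

### D.2 Linking two families

**Lemma 4.** *Fix a block, its letters, and $N/2$ posts from each adjacent family. For large $v$, the probability over $E_2$ that no chosen left post is linked to a chosen right post is at most $e^{-3N}$.*

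*Proof.* Identify the block with $Q=[n]^2$. Let $U$ be the set of tokens that occur neither in the two families nor among the top and bottom letters of the block. Put $v'=|U|-n^2$. Then $v'=(1-o(1))v$, so $v'q^2\ge\kappa^3$.

A *candidate* $f$ chooses one of the given posts on each side, a token from the appropriate corner set for each corner of $Q$, and distinct tokens of $U$ for all other cells. Call a grid edge *open* if it is incident to a non-corner cell of $Q$. Let $A_f$ be the set of arcs that $f$ puts on open edges. These arcs are distinct, and $A_f\subseteq E_2$ links the two posts. It suffices to show that $D\le1/(3N)$ in (1). We have
$$D\le\max_f\sum_{H\ne\emptyset}q^{-|H|}\Pr_g[g(H)\subseteq A_f],\tag{2}$$
where $H$ ranges over sets of open edges.

*Step 1: overlaps.* Fix $f$ and $H$. Let $S$ be the set of cells of $Q$ incident to $H$, and let $s$ of them be non-corners. Then $|S|\le2s$. Obtain $H^+$ from $H$ by adding the two boundary edges of each corner in $S$.

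If $g(H)\subseteq A_f$, then $g=f\circ\phi$ on $S$ for an injection $\phi:S\to Q$ such that:

1. $\phi$ fixes the corners in $S$;
2. $\phi$ maps edges of $H$ between cells to oriented grid edges;
3. a cell joined by $H^+$ to one side of the boundary is mapped to a cell along that side.

These properties hold because $U$, the corner sets, the post paths and the set of boundary letters are mutually disjoint. Top and bottom letters may coincide, but in $A_f$ the bottom edges use them as tails and the top edges as heads.

For a given $\phi$, the probability that $g=f\circ\phi$ is at most $v'^{-s}$. If $S$ contains a corner, there is a further factor $2/(MN)$.

*Step 2: quadrants.* At most $|S|$ horizontal edges of $H$ join two cells. So some line between consecutive columns of $Q$ crosses at most $|S|/(n-1)$ edges of $H$. The same holds for rows. Choose one line of each kind. Together they cross $u\le5s/n$ edges and cut $Q$ into four quadrants.

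In each quadrant use coordinates in which its corner of $Q$ is $(1,1)$. The *inward edges* of $(j,t)$ are those to $(j-1,t)$ and $(j,t-1)$. Every uncrossed edge of $H^+$ is an inward edge of exactly one cell of $S$. A *defect* is an inward edge of a cell of $S$ that is absent from $H^+$. If there are $d$ defects, then $|H^+|=2|S|-d+u$, and hence
$$|H|=2s-d+u.\tag{3}$$
If $d=0$, following inward edges shows that $S$ contains a corner.

*Step 3: counting $H$.* A *peak* is a cell of $S$ that is not the inner end of an uncrossed edge of $H^+$. Every cell of $S$ is reached from a peak along inward edges that are not defects. So the peaks, the defects and the crossed edges determine $H$.

From a peak, follow $H^+$ inward along its row, and also along its column. Each run ends at a defect or at the boundary. Distinct peaks have disjoint row runs and disjoint column runs. Hence at most $d$ peaks have a run that ends at a defect.

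The remaining peaks of a quadrant lie in distinct rows and distinct columns. One at $(j,t)$ has at least $j$ cells of $S$ in its row and at least $t$ in its column. If there are $k$ of them, then $k(k+1)/2\le2s$. So $k\le2\sqrt s$, and their coordinates are at most $2s$.

Each defect or other peak has at most $8n^2$ descriptions, and each crossed edge at most $2n^2$. The number of sets $H$ with parameters $(s,d,u)$ is therefore at most
$$(5s^2)^{8\sqrt s}\,(8n^2)^{2d}\,(2n^2)^u.\tag{4}$$

*Step 4: counting $\phi$.* Process each quadrant in order of increasing $j+t$. At most $3d$ cells have a defect or an inward neighbour with a defect. Allow $n^2$ images for each of these. The image of any other cell $z=(j,t)$ of $S$ is forced:

- If $z=(1,1)$, it is fixed by property 1.
- If $j,t\ge2$, both inward neighbours of $z$ are joined in $H$ to $z$ and to $(j-1,t-1)$. Their distinct images have at most two common grid neighbours. One is $\phi(j-1,t-1)$, so $\phi(z)$ is the other.
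- If $t=1<j$, then $z$ and $z'=(j-1,1)$ are joined to each other and to the same side. Properties 2 and 3 force $\phi(z)$ to be the next cell along that side from $\phi(z')$, in the direction from $z'$ to $z$. The case $j=1<t$ is symmetric.

So there are at most $n^{6d}$ maps $\phi$.

*Step 5: summing.* Combining this with (2)–(4) gives
$$D\le\sum_{s\ge1}(5s^2)^{8\sqrt s}(v'q^2)^{-s}\sum_{0\le u\le5s/n}\Big(\frac{2n^2}{q}\Big)^u\ \Big(\frac2{MN}+\sum_{d\ge1}(64n^{10}q)^d\Big).$$
For large $v$ we have $2n^2/q\le v$. By the choice of $n$, the sum over $u$ is then at most $(s+1)v^{5s/n}\le(s+1)\kappa^s$. Since $q\le v^{-1/3}$, the last bracket is at most $3/(MN)$. Using $v'q^2\ge\kappa^3$, we obtain
$$D\le\frac{3Z}{MN}\le\frac1{3N}.\qquad\square$$

### D.3 Joining the blocks

There are at most $2^N$ choices of letters and families, and at most $4^N$ choices of two subfamilies. Since $8<e^3$, w.h.p. every such choice contains a linked pair.

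Now take any boundary sequences. Mark all posts of the leftmost family. Moving right, mark a post if it is linked to a marked post in the previous family. If at least $N/2$ posts of one family are marked, fewer than $N/2$ of the next can be unmarked. So every family has a marked post. Tracing links back from the rightmost family fills the strip. Lemma 2 gives
$$\rho^*_E\le n+1=O(\log v/\log\lambda).\qquad\square$$

## E THE MATCHING LOWER BOUND

For bounded $\lambda$, the count of Appendix C.2 loses a factor of order $\log\log v$, because some pairs admit unusually many tokens between them. We avoid the loss by counting surfaces.

If $\lambda>v^{1/3}$, the lower bound in Theorem 1(b) follows from $\rho_E^*\ge1$. So assume $1+\varepsilon\le\lambda\le v^{1/3}$. For a small constant $c=c(\varepsilon)$, put
$$r=\Big\lfloor\frac{c\log v}{\log\lambda}\Big\rfloor,\quad L=\lceil\log^2v\rceil,\quad k=4r+3,\quad b=\Big\lceil\frac{L+k}2\Big\rceil,\quad T=2rL.$$
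We may assume $r\ge1$. Note that $k=o(L)$. We show that $\rho_E(L)>r$ w.h.p.

**Trajectories as sums of cycles.** Let $G$ be the simple undirected graph underlying $E$. Its edges are independent and have probability at most $2p$. For a design $y$, let $[y]$ be the sum modulo 2 of the edges $y_iy_{i+1}$ with $y_i\ne y_{i+1}$. An interior substitution adds to $[y]$ either zero or a cycle of $G$ of length 3 or 4, which we call *short*. An end substitution adds at most two edges.

W.h.p. $E$ has a directed triangle. Let $x$ run round it, so that $[x]$ has at most three edges. Call a design $a$ with distinct tokens *cheap* if, for some set $\sigma$ of at most $k$ edges, $z=[a]+\sigma$ is a sum of at most $rL$ short cycles of $G$. Every design with distinct tokens within $r$ rounds of $x$ is cheap.

W.h.p. all out-degrees are at least $vp/2$, so at least $(vp/3)^L\ge v^{0.45L}$ designs have distinct tokens. By Markov's inequality, it suffices to show that the expected number of cheap designs is at most $v^{0.4L}$.

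**The surface of a cheap design.** We have $z\ne0$, since $k<L-1$, and $|z|\le2b$. Choose a smallest family of short cycles summing to $z$. It has $f\le rL$ members, which are linearly independent modulo 2. Let their union $X$ have $\nu$ vertices and $m$ edges.

Take a separate polygon for each cycle. Over each edge of $X$, glue the polygon sides in pairs, matching their endpoints. One side is left over exactly when the edge belongs to $z$. The result is a compact surface $\Sigma$ with $f$ faces, at most $2f+b$ edges, and $\nu'\ge\nu$ vertices.

The boundary edges of a component of $\Sigma$ form the sum of its cycles. By independence this is a nonempty subgraph of $z$, and all its degrees are even. It cannot lie inside the path $[a]$, so it contains an edge of $\sigma$. Different components have disjoint boundary edge sets. Hence $\Sigma$ has at most $k$ components, each with boundary, and $X$ has at most $k$ components.

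A connected surface with boundary has Euler characteristic $\chi\le1$, and after its boundary is capped it has Euler genus at most $1-\chi$. Put $h=f+b+k-\nu$. From
$$\nu'-f-b\le\chi(\Sigma)\le k$$
we get $0\le\nu'-\nu\le h$. The total Euler genus is at most $k-\chi(\Sigma)\le h$. Also $\nu+h=f+b+k\le T$ for large $v$.

So $X$ arises from a graph with at most $T$ vertices and Euler genus at most $h\le T$, by at most $h$ identifications of vertices. By the bound of McDiarmid and Saller, for given $\nu$ and $h$ it has at most $C_0^TT^{3h}$ isomorphism types, where $C_0\ge1$ is absolute.

Independence also bounds $f$ by the dimension of the cycle space of $X$, so $f\le m-\nu+k$. Equivalently,
$$m\ge2\nu+h-b-2k.$$

**The first moment.** The expected number of copies in $G$ of one such type is at most
$$v^\nu(2p)^m\le(4\lambda)^T(2p)^{h-b-2k}.$$
Since $2pT^3\to0$, summing over types, $\nu$ and $h$ gives at most
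$$2T\,(4C_0\lambda)^T(2p)^{-b-2k}\le(4C_0\lambda)^{2rL}\,v^{(1/4+o(1))L}.$$
Here we used $2p\ge v^{-1/2}$ and $b+2k=(1/2+o(1))L$.

Every edge of $[a]$ outside $X$ lies in $\sigma$, so at most $2k$ tokens of $a$ lie outside $X$. One copy of $X$ therefore accounts for at most $2^LT^Lv^{2k}=v^{o(L)}$ designs.

The ratio $\log(4C_0\lambda)/\log\lambda$ is bounded in terms of $\varepsilon$. We can thus choose $c$ so that $(4C_0\lambda)^{2rL}\le v^{L/10}$. The expected number of cheap designs is then at most $v^{(0.35+o(1))L}$. Hence w.h.p.
$$\rho_E^*\ge r+1>c\,\frac{\log v}{\log\lambda},$$
which completes the proof of Theorem 1. □
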